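\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{obs}[thm]{Observation}

\newcommand{\tb}{\mathrm{TB}}
\newcommand{\cg}[2]{\{#1\mid #2\}}
\newcommand{\nil}{\varnothing}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\off}{\mathrm{off}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[The limits of constructive comparison]{The limits of constructive comparison in bidding combinatorial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kant, Larsson, Rai and Upasany (2022) extended alternating normal play to discrete bidding with a total budget $\tb$, and found a play-test that is sufficient for $G\ge H$ when $H$ is invertible. We study the comparison of two arbitrary finite game forms. For $\tb=1$ we give an exact recursive test, which runs in polynomial time. For every fixed $\tb\ge2$, comparison is decidable but coNP-hard, and for every fixed $\tb\ge2400$ it is EXPTIME-complete. The lower bounds hold for explicit game trees that differ in a single option. Hence, unless $\mathrm P=\mathrm{NP}$, a polynomial-time comparison test exists exactly when $\tb\le1$. For $\tb\ge2400$ its non-existence is unconditional.
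\end{abstract}

\maketitle

\section{Introduction}
In \cite{KLRU1}, Kant, Larsson, Rai and Upasany replace the alternating moves of normal play by discrete Richman auctions \cite{LLPU,DP}, and classify the possible outcomes. In \cite{KLRU2} they ask for a constructive way to compare the resulting games; see also the survey \cite{KL}. In this paper we determine, assuming $\mathrm P\ne\mathrm{NP}$, for which total budgets an efficient comparison test exists.

Let us recall the setting. A \emph{game form} $G=\cg{G^{\mathcal L}}{G^{\mathcal R}}$ is finite and has no cycles. Its typical options are $G^L$ and $G^R$, and its \emph{followers} are the positions reachable from it, including $G$. Left and Right share $\tb$ dollars and a tie-breaking marker. Before each move both bid a whole number of dollars. The higher bidder pays the bid to the opponent and must move, and loses if there is no move. A tie is won by the owner of the marker, who then hands it over. The owner may also include the marker in a bid, so that it changes hands whenever that bid wins. The winner of $G$, when Left has $p$ dollars, is $o(G,\hat p)\in\{\mathrm L,\mathrm R\}$ if she owns the marker, and $o(G,p)$ otherwise. The case $\tb=0$ is alternating play.

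\begin{thm}[Determinacy, Monotonicity and Marker Worth, \cite{KLRU1}]\label{thm:mmw}
At each position one player has a bid that wins against every opposing bid. With $\mathrm L>\mathrm R$, for $p<\tb$,
\[o(G,p)\le o(G,p+1),\quad o(G,\hat p)\le o(G,\widehat{p+1}),\quad o(G,\hat p)\le o(G,p+1).\]
\end{thm}

The disjunctive sum $G+H$ and the conjugate $\overline G$ are as in alternating play. We have $G\ge H$ if, for every game $X$ and every division of money and marker, Left wins $G+X$ whenever she wins $H+X$. The integer forms are $0=\cg\nil\nil$, $z+1=\cg z\nil$ for $z\ge0$, and their conjugates. They add and are ordered as usual \cite{KLRU2}.

In alternating play, Conway's recursion \cite{C} removes the quantifier over $X$, and decides $G\ge H$ by looking at pairs of followers. Recursive tests are also known for many mis\`ere and scoring universes \cite{S,LNS}. For bidding play, the main theorem of \cite{KLRU2} states that if Left has an optimal strategy in $(G,0)$ that always bids zero, then $G\ge0$ is equivalent to $o(G,0)=\mathrm L$. This gives a sufficient test for $G\ge H$ when $H$ has an inverse. But it is also shown there that, for $\tb>0$, not even $\cg00$ has an inverse. Our main result concerns arbitrary pairs. An input game is given by listing its followers and their options.

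\begin{thm}[Main Theorem]\label{thm:main}
Fix $\tb$, and consider the problem of deciding whether $G\ge H$.
\begin{enumerate}[(i)]
\item If $\tb\le1$, a recursive test solves it in polynomial time.
\item If $\tb\ge2$, it is coNP-hard and belongs to EXPTIME.
\item If $\tb\ge2400$, it is EXPTIME-complete.
\end{enumerate}
The same holds for deciding whether $G=H$. The lower bounds hold even if the games are given as full game trees, and $G$ is $H$ with one more Right option.
\end{thm}

A test of Conway's kind uses finitely many relations on pairs of followers, each given by a fixed rule in terms of options and previously computed relations. Such a test runs in polynomial time. Since $\mathrm P\ne\mathrm{EXPTIME}$, we get the following.

\begin{cor}[No Recursive Test]
For $\tb\ge2400$, comparison has no test of Conway's kind, and there is no canonical form computable in polynomial time. If $\mathrm P\ne\mathrm{NP}$, the same is true for every $\tb\ge2$.
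\end{cor}

Classical hardness results for sums, such as Morris's \cite{M}, concern the outcome of a game with exponentially many positions. Here all positions are listed, and outcomes are easy to compute. The difficulty lies in the order itself.

In Section~\ref{sec:thr} we describe outcomes by thresholds and prove the upper bound. Section~\ref{sec:one} gives the test for $\tb=1$. In Sections~\ref{sec:const}--\ref{sec:red} we turn Boolean conditions on an unknown summand into a single comparison. Sections~\ref{sec:two} and~\ref{sec:large} prove the two lower bounds, and Section~\ref{sec:open} lists open problems.

\section{Thresholds, sums and order}\label{sec:thr}
Put $n=\tb+1$. Let $u(G)$ be the least $p$ with $o(G,p)=\mathrm L$, and let $v(G)$ be the least $p$ with $o(G,\hat p)=\mathrm L$. If there is no such $p$, the value is $n$. Thus $G\ge H$ means that $u(G+X)\le u(H+X)$ and $v(G+X)\le v(H+X)$ for all $X$. Let
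\[\lambda(G)=\min u(G^L),\qquad \rho(G)=\max v(G^R),\]
where an empty minimum is $n$ and an empty maximum is $0$. The next lemma adapts the discrete Richman calculus of Develin and Payne \cite[Theorem~3.7]{DP} to the rule that the winning bidder must move.

\begin{lem}[Threshold Recursion]
At every game,
\begin{equation}\label{eq:rec}
u=\min\{\rho,\ce{(\lambda+\rho)/2}\},\qquad v=\max\{\lambda,\fl{(\lambda+\rho)/2}\}.
\end{equation}
\end{lem}
\begin{proof}
Suppose that Left has $p$ dollars and bids $\ell$.

If Right owns the marker, then by Theorem~\ref{thm:mmw} his best way to win the auction is to tie. Left survives this exactly if $p+\ell\ge\rho$, which is automatic when he cannot afford to tie. If $\ell>0$ he may also pass, so she needs $p-\ell\ge\lambda$. Hence she has a winning bid exactly if $p\ge\rho$ or $2p\ge\lambda+\rho$.

If Left owns the marker and includes it, her bid wins exactly if $p-\ell\ge\lambda$ and $p+\ell+1\ge\rho$. Withholding it does not help. Indeed, if Right can tie, the same two conditions are necessary. If he cannot, then bidding $\ell-1$ with the marker is at least as good, by Theorem~\ref{thm:mmw}. Hence she wins exactly if $p\ge\lambda$ and $2p+1\ge\lambda+\rho$.
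\end{proof}

Both expressions in \eqref{eq:rec} are monotone, lie between $\lambda$ and $\rho$, and commute with adding a constant to both arguments. Moreover,
\begin{gather}
\ce{\rho/2}\le u\le\rho,\qquad \lambda\le v,\qquad \lambda+\rho\le2v+1,\qquad \min\{\rho,v\}\le u\le v+1,\label{eq:basic}\\
v(K+X^R)\le\rho(K+X)\le2v(K+X)+1.\label{eq:leak}
\end{gather}
We use \eqref{eq:rec} and \eqref{eq:basic} freely. For $w\in\{u,v,\lambda,\rho\}$, let $\bar w(G)=w(\overline G)$. These are Right's thresholds:
\[\bar u=n-v,\qquad\bar v=n-u,\qquad\bar\lambda=n-\rho,\qquad\bar\rho=n-\lambda.\]
Each statement has a \emph{mirror}, obtained by conjugating all games.

\begin{lem}[Option Order]\label{lem:opt}
Suppose that each $H^L$ is at most some $G^L$, and each $G^R$ is at least some $H^R$. Then $w(G+X)\le w(H+X)$ for all $X$ and all $w\in\{u,v,\lambda,\rho\}$.
\end{lem}
\begin{proof}
Use induction on $X$, first for $\lambda$ and $\rho$, and then apply \eqref{eq:rec}.
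\end{proof}

By induction, a game $K$ of birthday at most $\Omega$ therefore satisfies $-\Omega\le K\le\Omega$. In particular $u(K+\Omega)=0$ and $v(K-\Omega)=n$.

The following inequality is a threshold relative of the Additive Property in \cite{KLRU2}.

\begin{lem}[Subadditivity]\label{lem:sub}
For $w\in\{u,v,\lambda,\rho\}$, we have $w(A+B)\le\rho(A)+w(B)$.
\end{lem}
\begin{proof}
By induction on the sum of the birthdays,
\begin{gather*}
v(A^R+B)\le v(A^R)+\rho(B),\qquad v(A+B^R)\le\rho(A)+v(B^R),\\
u(A+B^L)\le\rho(A)+u(B^L).
\end{gather*}
This gives the claim for $\rho$ and $\lambda$; the latter is trivial if $B$ has no Left option. Now apply \eqref{eq:rec}.
\end{proof}

\begin{obs}[Caps]\label{obs:cap}
Let $a\le b$, and consider a class of games that is closed under taking Right options. Suppose that, for each $X$ in the class, some $K^L$ has $u(K^L+X)\le a$, and every $K^R$ has $v(K^R+X)\le b$. Then, by induction on $X$, throughout the class $\lambda(K+X)\le a$, $\rho(K+X)\le b$ and $v(K+X)\le\fl{(a+b)/2}$.
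\end{obs}

The upper bound is the standard saturation argument for tree automata.

\begin{thm}[Decidability]\label{thm:dec}
If $G$ and $H$ have $m$ followers in total, then $G\ge H$ can be decided in time $(n+1)^{O(m)}$.
\end{thm}
\begin{proof}
A game $X$ defines functions $u_X(K)=u(K+X)$ and $v_X(K)=v(K+X)$ on these followers. By \eqref{eq:rec} they can be computed from $\alpha=\min u_{X^L}$ and $\beta=\max v_{X^R}$. Start with the sets $\mathcal A=\{n\}$ and $\mathcal B=\{0\}$ of constant functions. For each pair $(u',v')$ computed from a member of $\mathcal A\times\mathcal B$, add $u'$ to $\mathcal A$ and $v'$ to $\mathcal B$. Close $\mathcal A$ under minima and $\mathcal B$ under maxima, and repeat until nothing changes. The two option sets of $X$ can be chosen independently, so the computed pairs are exactly the pairs $(u_X,v_X)$. There are at most $(n+1)^m$ functions.
\end{proof}

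\section{A constructive theorem for one dollar}\label{sec:one}
In alternating play, $G\ge H$ holds if each of the opponent's moves has an answer. With one dollar in play, he may pay to move twice. We therefore need a second relation, which says that $G$ with an extra dollar is as good as $H$.

\begin{defi}
For $i\in\{0,1\}$, write $G\rhd_iH$ if some $G^L\succeq_iH$, or if $G\succeq_iH^R$ for some $H^R$. Here, recursively,
\begin{itemize}
\item $G\succeq_0H$ if $G^R\rhd_0H$, $G\rhd_0H^L$, $G^{RR}\rhd_1H$ and $G\rhd_1H^{LL}$, for all $G^R$, $H^L$, $G^{RR}$ and $H^{LL}$;
\item $G\succeq_1H$ if $G\rhd_0H$, or if $G^R\rhd_1H$ and $G\rhd_1H^L$ for all $G^R$ and $H^L$.
\end{itemize}
\end{defi}
These relations are preserved by the symmetry $(G,H)\mapsto(\overline H,\overline G)$.

\begin{thm}[One Dollar Comparison]\label{thm:one}
Let $\tb=1$. Then $G\ge H$ if and only if $G\succeq_0H$.
\end{thm}
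\begin{proof}
Here \eqref{eq:rec} says that $(u,v)=(\rho,\lambda)$, except that $(\lambda,\rho)=(0,2)$ gives $u=v=1$.

\medskip\noindent$\Leftarrow$: We prove, by induction on the total birthday of $G,H,X$, that
\begin{enumerate}[(a)]
\item $G\succeq_iH$ implies $w(G+X)\le w(H+X)+i$ for $w\in\{u,v\}$;
\item $G\rhd_iH$ implies $\lambda(G+X)\le\rho(H+X)+i$.
\end{enumerate}
Item (b) follows from (a) for $(G^L,H)$ or $(G,H^R)$, since $u\le\rho$ and $\lambda\le v$.

If (a) fails for $i=1$, then by symmetry $u(H+X)=0$ and $u(G+X)=2$. So $\rho(H+X)=0$, $\rho(G+X)=2$ and $\lambda(G+X)\ge1$. By (b), $G\rhd_0H$ fails, and hence every $G^R\rhd_1H$. Some Right option of $G+X$ has $v=2$. But (b) excludes $G^R+X$, and (a) excludes $G+X^R$.

For $i=0$, by symmetry it suffices to prove $\rho(G+X)\le r$, where $r=\rho(H+X)$. The options $G+X^R$ are covered by (a). By (b), $\lambda(G^R+X)\le r$. So $v(G^R+X)>r$ requires that $r=0$ and that some Right option of $G^R+X$ has $v=2$. But (b) excludes $G^{RR}+X$, and (a) excludes $G^R+X^R$, since $G^R\succeq_1H$.

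\medskip\noindent$\Rightarrow$: As in \cite{S}, we assemble distinguishing games from those for simpler pairs. For $w\in\{u,v\}$ and $0\le k<l\le2$, a \emph{$w_{kl}$-witness} for $(G,H)$ is a game $X$ with $w(H+X)\le k$ and $w(G+X)\ge l$. We prove by induction that if $G\succeq_iH$ fails, then all kinds of witnesses with $l-k=i+1$ exist. We need the following fact.
\begin{itemize}
\item[$(*)$] If every $X^R$ has $v(H+X^R)\le k$, and for every $H^R$ some $X^L$ has $u(H^R+X^L)\le k$, then $\rho(H+X)\le k$.
\end{itemize}
Indeed $\lambda(H^R+X)\le k$, so we need only exclude $\rho(H^R+X)=2$ when $k=0$. Now $v(H+X^R)=0$ gives $v(H^R+X^R)\le1$. And $u(H^R+X^L)=0$ gives $u(H^{RR}+X^L)\le1$, so that $v(H^{RR}+X)\le1$. This proves $(*)$.

Suppose that $G\rhd_iH$ fails and $l-k=i+1$. Let $X=X_{kl}(G,H)$ have as Left options $u_{kl}$-witnesses for the pairs $(G,H^R)$, and as Right options $v_{kl}$-witnesses for the pairs $(G^L,H)$. By $(*)$ and its mirror, $\rho(H+X)\le k$ and $\lambda(G+X)\ge l$.

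\medskip\noindent\textbf{Case 1:} $G\succeq_0H$ fails. By symmetry, some $G^R\rhd_0H$ or some $G^{RR}\rhd_1H$ fails. Take $X=X_{01}(G^R,H)$ or $X=X_{02}(G^{RR},H)$, respectively. Then $\rho(H+X)=0$ and $v(G^R+X)\ge1$, so $X$ is a $u_{01}$-witness. Let $\Omega$ be large and $X'=\cg X{-\Omega}$. For every follower $K$ of $G$ or $H$ we have $\rho(K+X')=2$, and so $u(K+X')\ge1$. Thus $\lambda(H+X')=0$ and $\lambda(G+X')\ge1$, and $X'$ is a $u_{12}$-witness. By the mirror of $(*)$, $\cg{X'}{-\Omega}$ is a $v_{12}$-witness. The mirror of the step from $X$ to $X'$ turns this into a $v_{01}$-witness.

\medskip\noindent\textbf{Case 2:} $G\succeq_1H$ fails. Then $G\rhd_0H$ fails and, by symmetry, so does some $G^R\rhd_1H$. Form $Y$ by adding to $X_{02}(G^R,H)$ the Right options of $X_{01}(G,H)$. By $(*)$ and its mirror, $\rho(H+Y)=0$ and $\lambda(G^R+Y)=2$, so $\rho(G+Y)=2$. Each $Y^L$ has $u(G^R+Y^L)=2$, and hence $u(G+Y^L)\ge1$. The mirror of $(*)$ gives $\lambda(G+Y)\ge1$. Thus $Y$ is a $u_{02}$-witness. Finally, add $Y$ as a Left option to $X_{12}(G,H)$. The resulting game $X$ has $\lambda(H+X)=0$, $\rho(H+X)\le1$ and $\lambda(G+X)=2$, so it is a $v_{02}$-witness.
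\end{proof}

Together with Conway's test for $\tb=0$, this proves Theorem~\ref{thm:main}(i).

\section{Constant games}\label{sec:const}
From now on $n\ge3$. We want games with prescribed thresholds. No game keeps its thresholds beside every summand, so we must control how far they can move.

\begin{defi}
A game is \emph{above} the integer $z$ if it is an integer form greater than $z$, or if some Left option and all Right options are above $z$. The mirror notion is \emph{below}.
\end{defi}
The games above $z$ are closed under taking Right options, and they are above $z-1$. By induction on the total birthday, $\lambda(X-z)=\rho(X-z)=0$ if $X$ is above $z$.

Fix an integer $M\ge1$, and put $T=M+1=\cg M\nil$.

\begin{lem}[Constants]\label{lem:const}
For $0\le d\le n$ there is a game $c_d$, with a tree of size $O_n(M)$, such that for all $X$ and $w\in\{u,v\}$,
\begin{gather}
d-\bar\rho(X-T)\le w(c_d+X)\le d+\min\{w(T+X),\rho(T+X)\},\label{eq:c1}\\
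v(c_d+X)\ge d-\bar u(X-T).\label{eq:c2}
\end{gather}
In particular $w(c_d+X)\le d$ if $X$ is above $-M$, and $w(c_d+X)\ge d$ if $X$ is below $M$.
\end{lem}
\begin{proof}
Say that $(A,B)$ spans the integer interval $[a,b]$ if $u(A+z)=a\le b=v(B+z)$ for all integers $|z|\le T$. Then $K=\cg AB$ has $\lambda(K+z)=a$ and $\rho(K+z)=b$, by induction on $|z|$. So $(A,K)$ spans $[a,\fl{(a+b)/2}]$, and $(K,B)$ spans $[\ce{(a+b)/2},b]$. The pair $(T+1,-T-1)$ spans $[0,n]$. By bisection some $(A,B)$ spans $[d,d]$, and we put $c_d=\cg AB$.

Now apply Lemma~\ref{lem:sub}, in both orders, to $c_d+X=(c_d-T)+(T+X)$. Apply its mirror, in both orders, to $c_d+X=(c_d+T)+(X-T)$.
\end{proof}

Write $h(F_1,\dots,F_s)=\cg M{F_1,\dots,F_s}$.

\begin{lem}[Halving]\label{lem:half}
Let $K=h(F_1,\dots,F_s)$ and $f=\max_iv(F_i+X)$. Then $u(K+X)\ge\ce{f/2}$ and $v(K+X)\ge\fl{f/2}$, with equalities if $X$ is above $-M$. For every $X$, we have $\rho(T+X)\le\rho(K+X)$.
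\end{lem}
\begin{proof}
Always $\rho(K+X)\ge f$. If $X$ is above $-M$, then $\lambda(K+X)=0$. By induction and \eqref{eq:leak}, $v(K+X^R)\le\fl{(2f+1)/2}$, so $\rho(K+X)=f$. The last claim is Lemma~\ref{lem:opt}.
\end{proof}

Repeated halving absorbs small errors. Fix $j\ge0$; we will use $j=0$ in Section~\ref{sec:two} and $j=2$ in Section~\ref{sec:large}. Call $X$ \emph{low} if $\bar\rho(X-T)<2^j$, and \emph{high} if $\rho(T+X)<2^j$. Whenever the subscript on the right is at most $n$, put
\[C_d=h^j\bigl(c_{2^j(d+1)-1}\bigr).\]
If $X$ is low, then $\bar u(X^L-T)\le2^j$. So the last two lemmas give
\begin{equation}\label{eq:C}
\begin{aligned}
&u(C_d+X),\,v(C_d+X)\ge d\ \text{ and }\ v(C_d+X^L)\ge d-1,&&\text{if $X$ is low;}\\
&v(C_d+X)\le d\ \text{ and }\ u(C_d+X)\le d+1,&&\text{if $X$ is above $-M$.}
\end{aligned}
\end{equation}

\begin{lem}[Gates]\label{lem:gate}
Let $K=\cg{A_1,\dots,A_s,C_a}{C_b}$, where $1\le a\le b/2$.
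\begin{enumerate}[(i)]
\item If $X$ is low, then $\rho(K+X)\ge b$. If also $\lambda(K+X)<a$, then $\lambda(K+X)=u(A_i+X)$ for some $i$.
\item If $X$ is above $-M$, then $\lambda(K+X)\le a+1$ and $\rho(K+X)\le b$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i) use \eqref{eq:C}, which also gives $u(K+X^L)\ge\ce{(b-1)/2}\ge a$. For (ii) use Observation~\ref{obs:cap}.
\end{proof}

Thus a gate can force Left to choose one of the $A_i$, rather than to move in $X$. The smallest gate has $b=3$. This is where two dollars are needed.

\section{Formulas as games}\label{sec:form}
We consider conditions on an unknown summand $X$, and abbreviate $w(F+X)$ by $w[F]$. A \emph{Left formula} is built with $\wedge$ and $\vee$ from conditions of three types:
\begin{enumerate}[(1)]
\item $u[F]=0$;
\item $v[F]\le2^i-1$, where $1\le2^i\le n$;
\item $\bar u[F]\ge e$, where $1\le e\le2^i\le n-e$ for some $i$.
\end{enumerate}
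\emph{Right formulas} use the mirror conditions $\bar u[F]=0$, $\bar v[F]\le2^i-1$ and $u[F]\ge e$.

\begin{lem}[Expressing Formulas]\label{lem:form}
For each Left formula $\phi$ there is a game $\ex\phi$ such that:
\begin{enumerate}[(i)]
\item if $X$ is low and $v(\ex\phi+X)=0$, then $X$ satisfies $\phi$;
\item if $X$ is above $-M$ and satisfies $\phi$, then $v(\ex\phi+X)=0$;
\item if $X$ is above $-M$, then $v(\ex\phi+X)\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Say that a game \emph{expresses} $\phi$ if it has properties (i) and (ii). By Lemmas~\ref{lem:half} and~\ref{lem:gate}, the game
\[h\bigl(\cg{A_1,\dots,A_s,C_1}{C_3}\bigr)\]
expresses $\bigvee_i(u[A_i]=0)$, and it has property (iii). If $K_{il}$ expresses $\phi_{il}$, then the choice $A_i=h(K_{i1},K_{i2},\dots)$ expresses $\bigvee_i\bigwedge_l\phi_{il}$. It remains to express the conditions of types (2) and (3). For type (2), take $h^i(F)$.

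Type (3) reads $v[F]\le d$, with $d=n-e$. We halve $d$ repeatedly. As long as $d>0$, we maintain that a power of two lies in $[e,d]$, and that $v(F+X)\le d+e$ for every $X$ above $-M$. Put $d'=\fl{d/2}$, $e'=\ce{e/2}$, and
\[K=h(F)\ \text{ if $d$ is odd},\qquad K=\cg{h(C_1)}{C_2,F}\ \text{ if $d$ is even}.\]
Let $a=0$ or $a=1$, respectively, so that $a+d=2d'+1$.

If $X$ is low, then $\lambda(K+X)\ge a$ by \eqref{eq:C}. Hence $v[K]\le d'$ implies $v[F]\le d$. For all $X$ above $-M$, Observation~\ref{obs:cap} gives $\lambda(K+X)\le a$ and $v(K+X)\le d'+e'\le d$. This applies to each $X^R$ too. So for such $X$, the condition $v[F]\le d$ implies $\rho(K+X)\le d$, and thus $v[K]\le d'$. The triple $(K,d',e')$ inherits the invariant. When $d=0$, the current game expresses the original condition.
\end{proof}

For a Right formula $\psi$, the game $\ex\psi$ is given by the mirror construction.

\section{From formulas to comparison}\label{sec:red}
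A summand may distinguish two games by a single dollar. Our formulas, however, have their intended meaning only for summands that are low and high. The next theorem bridges this gap.

\begin{thm}[Reduction]\label{thm:red}
Fix $n\ge3$ and $j$ such that $C_3$ is defined. Given a Left formula $\phi$ and a Right formula $\psi$, there are games $G^*$ and $H^*$, where $G^*$ is $H^*$ with one more Right option, such that:
\begin{enumerate}[(i)]
\item if no game that is both low and high satisfies $\phi\wedge\psi$, then $G^*=H^*$;
\item if some game above $-M$ and below $M$ satisfies $\phi\wedge\psi$, then $G^*\not\ge H^*$.
\end{enumerate}
Their trees are computable in time polynomial in $M$ and the sizes of the formulas, where the games in the formulas are given as trees.
\end{thm}
\begin{proof}
Let $g_0=n$ and $g_{i+1}=\ce{g_i/2}$, stopping at the first $g_t=1$. Put $a_i=2g_{i+1}-g_i\in\{0,1\}$, and note that $a_i<g_{i+1}<g_i$. Define
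\begin{align*}
B_0&=\cg{\ex\psi}{-M},&B_{i+1}&=\cg{c_{a_i}}{c_{a_i},B_i},\\
H^*&=\cg M{\ex\phi},&G^*&=\cg M{\ex\phi,B_t}.
\end{align*}
Each step here and in Lemma~\ref{lem:form} uses its arguments once and adds $O_n(M)$ nodes. This gives the time bound.

Write $u_0,v_0,\lambda_0,\rho_0$ for the values at $T+X$, and $m_0=\min\{u_0,v_0\}$. In each induction step from $i$ to $i+1$, write $K=B_{i+1}$, $a=a_i$ and $g=g_{i+1}$, and let $u,v,\lambda,\rho$ refer to $K+X$. By \eqref{eq:basic} and \eqref{eq:c1}, we have $\lambda\le u_0+a$ and $v(c_a+X)\le m_0+a$.

\medskip\noindent\textit{Proof of (i).} We first show that, for all $X$,
\begin{equation}\label{eq:gap}
u(B_i+X)\le u_0+g_i,\qquad v(B_i+X)\le m_0+g_i.
\end{equation}
This is trivial for $i=0$. For the step we use induction on $X$. We have $\lambda\le\lambda_0+g$. Indeed, if $\lambda_0=u(T+X^L)$ this follows by induction, and otherwise $\lambda_0=u(M+X)\ge u_0$. Inspection of the Right options of $K+X$ leaves two cases.

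\smallskip\noindent\textbf{Case 1:} $\rho\le\rho_0+g$. Then \eqref{eq:rec} gives $u\le u_0+g$ and $v\le v_0+g$. If $u_0<v_0$, then $u_0=\rho_0$. So $\lambda$ and $\rho$, and hence $v$, are at most $u_0+g$.

\smallskip\noindent\textbf{Case 2:} $\rho\le m_0+g_i$. Then $\lambda+\rho\le u_0+m_0+2g$, where $m_0\le u_0\le m_0+1$. Also $\lambda\le m_0+g$, since $\lambda_0\le v_0$. Again \eqref{eq:rec} gives \eqref{eq:gap}.

\smallskip
Now put $r=\rho(H^*+X)$. By Lemma~\ref{lem:half}, $r\ge\rho_0\ge u_0$. We claim that
\begin{equation}\label{eq:strict}
v(B_i+X)\le r+g_i-1.
\end{equation}
For $i=0$ this can fail only if $r=0$ and $\bar\rho(B_0+X)=0$. Then $X$ is high and low, by Lemma~\ref{lem:half} and its mirror. By Lemma~\ref{lem:form} it satisfies $\phi\wedge\psi$, contrary to the assumption. For the step, \eqref{eq:gap} gives $v(K+X^R)\le\rho_0+g$. Hence $\rho\le r+g_i-1$. Since $\lambda\le r+a$, we get $v\le r+g-1$.

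For $i=t$, \eqref{eq:strict} says that $v(B_t+X)\le\rho(H^*+X)$. By induction on $X$, the games $G^*+X$ and $H^*+X$ have the same $\lambda$ and $\rho$. Thus $G^*=H^*$.

\medskip\noindent\textit{Proof of (ii).} For the given $X$, Lemmas~\ref{lem:half} and~\ref{lem:form} give $u(H^*+X)=0$ and $v(B_0+X)=n$. Suppose that $v(B_i+X)\ge g_i$. Since $X$ and all $X^L$ are below $M$, we have $u(c_a+X)\ge a$ and $\rho(K+X^L)\ge a$. As $a\le1$, it follows that $\lambda\ge a$, and so $v\ge(a+g_i)/2=g$. Therefore $v(B_t+X)\ge1$, and $u(G^*+X)\ge1$.
\end{proof}

\section{Two dollars are hard}\label{sec:two}
We need many games whose thresholds a summand can set independently. Given $s\ge1$, let $N=4s+4$ and $M=2N+6$. For $1\le z\le M$ and $1\le k\le n$, put $[z]_k=\cg{c_k,z}\nil$. For integers $y$,
\begin{equation}\label{eq:trig}
\lambda([z]_k+y)=k\qquad\text{if }-M\le y<-z,
\end{equation}
since the Left options are $c_k+y$ and the negative game $z+y$. Fix $k$, and define the \emph{registers} $P_i$ and the \emph{keys} $S_i$, for $1\le i\le s$, by
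\[P_i=\cg{[N+4i]_k}{[N-4i]_k},\qquad S_i=\cg{-N+4i-2}{-N-4i-2}.\]
Each key is above $-2N$ and below $0$.

\begin{lem}[Registers]\label{lem:reg}\leavevmode
\begin{enumerate}[(i)]
\item If $X$ is above $-M$, then $\lambda,\rho\le k$ at $[z]_k+X$ and at $P_i+X$. They vanish at $[z]_k+X$ if $X$ is above $-z$. They vanish at $P_i+X$ if $X$ is above $4i-N$, in particular if it is above $-4$.
\item We have $v(P_i+S_i)\ge\fl{3k/4}$, and $v(P_i+S_l)\le k/2$ for $l\ne i$.
\item Let $X_1,X_2,\dots$ be above $-M$ and have $0$ as a Left option. Suppose that the Right options of $X_{t+1}$ are $0$ and $X_t$. Then $v([z]_k+X_t)\le k/2^t$. If $v(P_i+X_1^R)\le k/2$ for every $X_1^R$, then $\rho(P_i+X_t)\le k/2^t$ and $v(P_i+X_t)\le k/2^{t+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Item (i) follows from Observation~\ref{obs:cap}.

For (ii), if $l<i$ then $u([N+4i]_k+S_l)=0$, and if $l>i$ then $u(P_i+S_l^L)=0$, both by (i). So $P_i+S_l$ has $\lambda=0$ and $\rho\le k$.

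Next, each of the two Left options of $P_i+S_i$ has a Right option as in \eqref{eq:trig}. Hence $\lambda(P_i+S_i)\ge k/2$. Put $z=N-4i$, and consider the Right option $[z]_k+S_i$. Its Left options are $c_k+S_i$, $z+S_i$ and $[z]_k+(-z-2)$. The first two have $u\ge k$, as $S_i$ is below $-z$. So does the third, which has $\lambda,\rho\ge k$ by \eqref{eq:trig}. Hence $\rho(P_i+S_i)\ge k$, and (ii) follows.

In (iii), the Left option $0$ gives $\lambda=0$ in all the sums, and the Right option $0$ contributes $v=0$. The bounds follow by induction on $t$.
\end{proof}

\begin{thm}\label{thm:conp}
For every fixed $\tb\ge2$, comparison and equality are coNP-hard.
\end{thm}
\begin{proof}
Take $j=0$ and $k=3$. Given a Boolean formula in conjunctive normal form, number its variables and their negations $1,\dots,s$. Obtain $\phi$ by replacing the literal $i$ with $u[P_i]=0$. Let $\psi$ be the conjunction of $(u[P_i]\ge1)\vee(u[P_l]\ge1)$ over all complementary pairs $i,l$. If some game satisfies $\phi\wedge\psi$, then the given formula is satisfiable.

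Conversely, given a satisfying assignment, let
\[X_1=\cg0{0,\ S_i\ (i\text{ false})},\qquad X_2=\cg0{0,X_1}.\]
Then $X_2$ is above $-M$ and below $M$. If $i$ is true, Lemma~\ref{lem:reg} gives $\rho(P_i+X_2)\le3/4$, so $u(P_i+X_2)=0$. If $i$ is false, then $v(P_i+S_i)\ge2$, so $v(P_i+X_1)\ge1$ and $u(P_i+X_2)\ge1$. Thus $X_2$ satisfies $\phi\wedge\psi$. Now apply Theorem~\ref{thm:red}.
\end{proof}

\section{Large total budgets}\label{sec:large}
So far the formulas were tested at one position of the summand. With more money, they can be enforced throughout a binary tree of unbounded depth.

Consider a finite set $\mathcal Q$ of states, subsets $\mathcal I,\mathcal F\subseteq\mathcal Q$, a finite alphabet $\Sigma$, and transitions $\Delta\subseteq\mathcal Q\times\Sigma\times\mathcal Q\times\mathcal Q$. The \emph{viable} subsets of $\mathcal Q$ are defined inductively. Each $J\subseteq\mathcal F$ is viable. A set $J$ is also viable if there are $\sigma\in\Sigma$ and viable sets $J_1,J_2$ such that each $q\in J$ has a transition $(q,\sigma,q_1,q_2)$ with $q_1\in J_1$ and $q_2\in J_2$. Subsets of viable sets are viable.

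The set $\mathcal I$ is viable exactly if one finite labelled binary tree is accepted from all of its states. Deciding this is the intersection non-emptiness problem for finite tree automata, with the usual encoding of ranked trees as binary trees. That problem is EXPTIME-complete \cite{FSVY,Se,V}.

Let $n\ge2400$, $j=2$ and $k=63$. We use one register and key for each state $q$, for each pair $(q,1)$ and $(q,2)$, and for each of three \emph{flags} $f_0,f_1,f_2$. This determines $s$, $N$ and $M$. For $b\in\{0,1,2\}$, put
\[r_b=37-2b,\qquad k_b=32(2r_b+1)\le2400,\qquad z_b=2N+4-2b,\]
and let
\[Q_b=[z_b]_{k_b},\qquad D=\overline{[1]_{63}},\qquad E=\overline{[z_2]_{14}}.\]
Lemma~\ref{lem:opt} gives $E\le-4$. By \eqref{eq:trig}, $\rho(D+2)=n-63$. So Lemma~\ref{lem:sub}, applied to $(D+2)+(X-2)$, gives for every $X$
\begin{equation}\label{eq:D}
u(X-2)\ge63-\bar v(D+X).
\end{equation}

Write $\off(i)$ for the condition $u[P_i]\ge17$. Define the Right formulas
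\begin{align*}
\psi_{\rm leaf}&=\bigwedge_{q\notin\mathcal F}\off(q),\\
\theta_{q,\sigma}&=\bigvee_{(q,\sigma,q_1,q_2)\in\Delta}\bigl(\bar v[\overline P_{q_1,1}]\le3\ \wedge\ \bar v[\overline P_{q_2,2}]\le3\bigr),\\
\psi_{\rm step}&=(\bar v[D]\le7)\wedge\bigvee_\sigma\bigwedge_q\bigl(\off(q)\vee\theta_{q,\sigma}\bigr),\\
\psi&=(\bar u[-T]=0)\wedge(\psi_{\rm leaf}\vee\psi_{\rm step})\wedge\bigwedge_b\bigl(\off(f_b)\vee u[Q_b]\ge r_b+1\bigr),
\end{align*}
and the Left formulas
\begin{align*}
\phi_1&=(v[P_{f_1}]\le7)\wedge\bigwedge_q\bigl(\bar u[\overline P_{q,1}]\ge9\ \vee\ v[P_q]\le7\bigr),\\
\phi_2&=(v[P_{f_2}]\le7)\wedge(\bar u[E]\ge4)\wedge\bigwedge_q\bigl(\bar u[\overline P_{q,2}]\ge17\ \vee\ v[P_q]\le7\bigr).
\end{align*}
Finally, let
\begin{gather*}
W'=\cg{h(\ex{\phi_1}),C_1}{C_4},\qquad W=\cg{h(\ex{\phi_2}),W',C_3}{C_{59}},\\
H=\cg{-2,C_{27}}{W,Q_0,Q_1,Q_2},\qquad G=\cg{\ex\psi,E}{-4,\overline{c_1}}.
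\end{gather*}

\begin{lem}\label{lem:W}
Suppose that $Y$ is low. Then $v(W+Y)\ge29$, and every $v(W+Y^L)\ge29$. If $v(W+Y)\le30$, then $\rho(T+Y)=0$ and $Y$ satisfies $\phi_1$ or $\phi_2$. If $v(W+Y)=29$, then $Y$ satisfies $\phi_2$.

Suppose instead that $Y$ is above $-M$. Then $v(W+Y)\le31$. If $Y$ satisfies $\phi_c$, where $c\in\{1,2\}$, then $v(W+Y)\le31-c$.
\end{lem}
\begin{proof}
Let $Y$ be low. By \eqref{eq:C}, $\rho(W+Y)\ge59$ and $\rho(W+Y^L)\ge58$. So $v(W+Y)\le30$ forces $\lambda(W+Y)\le2$, and $v(W+Y)=29$ forces $\lambda(W+Y)=0$. By Lemma~\ref{lem:gate}, $u(W'+Y)\ge2$, with equality only if $u(h(\ex{\phi_1})+Y)=0$. Apply Lemma~\ref{lem:gate} to $W$, and then Lemmas~\ref{lem:half} and~\ref{lem:form}.

If $Y$ is above $-M$, the same lemmas give $\rho(W+Y)\le59$ and $\lambda(W+Y)\le4$. The last bound improves to $2$ under $\phi_1$, and to $0$ under $\phi_2$.
\end{proof}

\begin{defi}
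A game $X$ is a \emph{stage with flag $b$} if it is high and
\[\bar u(G+X)=0,\qquad v(H+X)\le31-b,\qquad v(P_{f_b}+X)\le15.\]
Its set of states is $J(X)=\{q\in\mathcal Q: v(P_q+X)\le15\}$.
\end{defi}

The plan is as follows. At a stage $X$ that is not a leaf, $\psi$ chooses transitions. The bound on $H$ forces two consecutive Left moves $X\to Y_1\to Y_2$. The bound on $G$ forces a Right move from each $Y_c$ to a new stage $X_c$, and $\phi_c$ copies the chosen states to it.

\begin{lem}[From Stages to Trees]\label{lem:sound}
If $X$ is a stage, then $J(X)$ is viable.
\end{lem}
\begin{proof}
We use induction on the birthday of $X$. Let $b$ be its flag. Since $X$ is high and $\bar\rho(G+X)=0$, it satisfies $\psi$. The condition $\off(i)$ fails for $i\in J(X)\cup\{f_b\}$. If $\psi_{\rm leaf}$ holds, then $J(X)\subseteq\mathcal F$. So assume $\psi_{\rm step}$.

Let $Y$ be $X$, or any $X^L$ or $X^{LL}$. By $\psi$ and the mirror of \eqref{eq:leak}, $Y$ is low and $\bar v(D+Y)\le31$. Hence, by \eqref{eq:C} and \eqref{eq:D},
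\begin{equation}\label{eq:block}
u(H^L+Y)\ge27\quad\text{for both options }H^L.
\end{equation}

Consider any $Y_2=X^{LL}$. By Lemma~\ref{lem:W}, $\rho\ge29$ at $H+Y_2$ and at every $H+Y_2^L$. With \eqref{eq:block}, this gives
\begin{equation}\label{eq:Y2}
\lambda(H+Y_2)\ge15,\qquad\rho(H+Y_2)\ge29,\qquad u(H+Y_2)\ge22.
\end{equation}
Consider any $Y_1=X^L$. Here $\bar v(G+Y_1)=0$, so $\bar v(E+Y_1)\le\bar\rho(G+Y_1)\le1$, and $\phi_2$ fails at $Y_1$. Hence
\begin{equation}\label{eq:Y1}
\lambda(H+Y_1)\ge22,\qquad\rho(H+Y_1)\ge30.
\end{equation}

By $\psi$, we have $u(Q_b+X)\ge r_b+1$, and so $\rho(H+X)\ge r_b$. Therefore
\[\lambda(H+X)\le2(31-b)+1-r_b=26.\]
By \eqref{eq:block}, some $Y_1=X^L$ has $u(H+Y_1)\le26$. This forces equalities in \eqref{eq:Y1}. By \eqref{eq:block} again, some $Y_2=Y_1^L$ has $u(H+Y_2)=22$, which forces equalities in \eqref{eq:Y2}. Fix these two games. For $c=1,2$ we have $\rho(H+Y_c)=31-c$. By Lemma~\ref{lem:W}, $Y_c$ satisfies $\phi_c$, and $\rho(T+Y_c)=0$.

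We turn to $G$. We have $\bar\lambda(G+Y_1)\le\bar v(G+Y_1)=0$. Further $\bar v(G+Y_2)\le1$, while $\bar\rho(G+Y_2)\ge\bar v(E+Y_2)\ge3$ by $\phi_2$. So $\bar\lambda(G+Y_2)=0$ as well. Thus each $G+Y_c$ has a Right option with $\bar u=0$. It is not $\overline{c_1}+Y_c$, by the mirror of \eqref{eq:c1}. It is not $-4+Y_c$, since $E\le-4$ and $\bar u(E+Y_c)\ge1$; for $c=1$ the latter follows from $\bar v(E+Y_2)\ge3$. Hence some $X_c=Y_c^R$ has $\bar u(G+X_c)=0$. By \eqref{eq:leak},
\[\rho(T+X_c)\le1,\qquad v(H+X_c)\le31-c,\qquad v(P_{f_c}+X_c)\le15.\]
So $X_c$ is a stage, and $J(X_c)$ is viable by induction.

Take $\sigma$ from $\psi_{\rm step}$. Each $q\in J(X)$ has a transition $(q,\sigma,q_1,q_2)$ such that $\bar v(\overline P_{q_c,c}+X)\le3$ for $c=1,2$. The mirror of \eqref{eq:leak} gives $\bar u(\overline P_{q_1,1}+Y_1)\le8$ and $\bar u(\overline P_{q_2,2}+Y_2)\le16$. By $\phi_c$, we get $v(P_{q_c}+Y_c)\le7$, and so $q_c\in J(X_c)$. Thus $J(X)$ is viable.
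\end{proof}

\begin{lem}[From Trees to Stages]\label{lem:compl}
If $J$ is viable and $b\in\{0,1,2\}$, then there is a stage $X$ with flag $b$, above $-M$ and below $M$, such that $J\subseteq J(X)$.
\end{lem}
\begin{proof}
Let $\Omega$ exceed the birthdays of $G$, $H$ and all registers. Put
\[Z_{b,0}=-z_b-1,\qquad Z_{b,t+1}=\cg\Omega{Z_{b,t}}.\]
We define $X=X(J,b)$, and prove the claim, by induction on a derivation of the viability of $J$. The Right options of $X$ are $0$, $Z_{b,5}$, and all $S_i$ with $i\notin J\cup\{f_b\}$. If $J\subseteq\mathcal F$, its Left options are $0$ and $3$. Otherwise take $\sigma,J_1,J_2$ from the derivation, and put $X_c=X(J_c,c)$. The Left options of $X$ are then $0$ and $Y_1$, where
\begin{align*}
Y_1&=\cg{0,\,Y_2}{0,\,X_1},\\
Y_2&=\cg{0,\ 3,\ \overline Z_{2,1},\ \overline S_{q,c}\ (c\in\{1,2\},\ q\notin J_c)}{0,\,X_2}.
\end{align*}
In the case $J\subseteq\mathcal F$, ignore all statements about $Y_1$ and $Y_2$. The games $Z_{b,t}$ are above $-M$. So $X,Y_1,Y_2$ are above $-M$ and below $M$, and in particular $X$ is high.

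\medskip\noindent\textbf{Step 1:} The registers. For $t\ge1$, the Left option $\Omega$ gives $v(P_i+Z_{b,t})\le k/2$. So Lemma~\ref{lem:reg} gives $v(P_i+X)\le15$ for $i\in J\cup\{f_b\}$. For every other $i$, it gives $\rho(P_i+X)\ge47$, and $\off(i)$ holds at $X$. Applied to the sequence $X_c,Y_c$, it gives $v(P_i+Y_c)\le7$ for $i\in J_c\cup\{f_c\}$.

Its mirror, applied to $Y_2,Y_1,X$, gives $\bar v(D+X)\le7$, and $\bar v(\overline P_{q,c}+X)\le3$ for $q\in J_c$. If $q\notin J_c$, then $\bar\rho(\overline P_{q,c}+Y_2)\ge47$. Hence $\bar u(\overline P_{q,c}+Y_2)\ge24$ and $\bar u(\overline P_{q,c}+Y_1)\ge12$.

\medskip\noindent\textbf{Step 2:} The games $Q_a$ and $E$. Let $a\in\{0,1,2\}$. If $Y$ is above $-z_b-2$, then $v(Q_a+Y)\le k_b$ by Lemma~\ref{lem:reg}(i); for $a<b$ the value is $0$. Hence $v(Q_a+Z_{b,t})\le k_b/2^t$ for $t\le5$, with equality for $a=b$ by \eqref{eq:trig}. The options $0$ and $S_i$ of $X$ are above $-z_2$. Therefore
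\[v(Q_a+X)\le r_b,\qquad u(Q_b+X)=r_b+1.\]
The first bound, for $X_c$, gives $v(Q_a+Y_c)\le18$. In the same way, adding $E$ to $\overline Z_{2,0}$, $\overline Z_{2,1}$, $Y_2$, $Y_1$, $X$ gives $\bar v=14,7,3,1,0$, respectively, and $\bar u(E+Y_2)=4$.

By Steps 1 and 2, $X$ satisfies $\psi$, and $Y_c$ satisfies $\phi_c$.

\medskip\noindent\textbf{Step 3:} The game $H$. We use Observation~\ref{obs:cap} with the Left option $C_{27}$. For $Y$ above $-z_2$, it gives $v(H+Y)\le\fl{(28+31)/2}=29$. This covers $0$ and the keys. On the games above $-z_b-2$, it gives $v(H+Z_{b,0})\le(k_b+28)/2$. By Step 2 and induction, $v(H+Z_{b,t})\le(k_b+28)/2^{t+1}$ for $t\le5$. Thus $v(H+Z_{b,5})\le r_b$.

The game $3$ satisfies $\phi_1$, and $\lambda(H+3)=0$ through the option $-2$. So $u(H+3)\le15$. With Lemma~\ref{lem:W} and the induction hypothesis $v(H+X_c)\le31-c$, we get in turn
\begin{align*}
&\text{at }H+Y_2:&\lambda&\le15,&\rho&\le29,&u&\le22;\\
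&\text{at }H+Y_1:&\lambda&\le22,&\rho&\le30,&u&\le26;\\
&\text{at }H+X:&\lambda&\le26,&\rho&\le r_b,&v&\le31-b.
\end{align*}
If $J\subseteq\mathcal F$, the last row holds through the Left option $3$.

\medskip\noindent\textbf{Step 4:} The game $G$. We use the mirrors of Lemma~\ref{lem:form}(iii) and Observation~\ref{obs:cap}, with the Right option $\overline{c_1}$. For $Y$ below $z_2$, they give $\bar\rho(G+Y)\le1$ and $\bar v(G+Y)\le1$. This covers the conjugate keys. For $Y\in\{0,3\}$, the Right option $-4$ improves this to $\bar v(G+Y)=0$. For $Y$ below $M$, they give $\bar v(G+Y)\le\fl{(1+14)/2}=7$. With Step 2, it follows that $\bar v(G+\overline Z_{2,1})\le3$.

By induction $\bar u(G+X_c)=0$, so $\bar\lambda(G+Y_c)=0$. Using Step 2, we get $\bar\rho(G+Y_2)\le3$ and $\bar v(G+Y_2)\le1$. Then $\bar\rho(G+Y_1)\le1$ and $\bar v(G+Y_1)=0$. Finally $\bar v(\ex\psi+X)=\bar v(E+X)=0$. Hence $\bar\rho(G+X)=0$, and $X$ is a stage.
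\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) was proved in Section~\ref{sec:one}, and (ii) combines Theorems~\ref{thm:dec} and~\ref{thm:conp}. For (iii), apply Theorem~\ref{thm:red} to the Left formula
\[(v[H]\le31)\wedge\bigwedge_{i\in\mathcal I\cup\{f_0\}}(v[P_i]\le15)\]
and the Right formula $\bar u[G]=0$. All the trees have polynomial size. If $\mathcal I$ is not viable, then $G^*=H^*$ by Lemma~\ref{lem:sound}. If it is viable, then $G^*\not\ge H^*$ by Lemma~\ref{lem:compl}. Since EXPTIME is closed under complement, both comparison and equality are EXPTIME-hard.
\end{proof}

\section{Open problems}\label{sec:open}
We have not tried to minimize the number $2400$. Below it, our bounds for $\tb\ge2$ do not match.

\begin{problem}
What is the exact complexity of comparison for $2\le\tb<2400$? In particular, is it in PSPACE for $\tb=2$?
\end{problem}

In alternating play, the recursive test leads to canonical forms. Theorem~\ref{thm:main} leaves $\tb=1$ as the only other budget where an efficient version can be expected.

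\begin{problem}
Does Theorem~\ref{thm:one} lead to canonical forms for $\tb=1$ that are computable in polynomial time?
\end{problem}

Our constructions rely on integers as followers. A game is \emph{dicotic} if at each follower either both players can move or neither can.

\begin{problem}
Does comparison remain hard when $G$, $H$ and all summands are dicotic?
\end{problem}

\end{document}
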